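# Beltrami's Theorem with Extra Dimensions: When Geodesic Convexity Is Hidden Euclidean Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Klein chart turns geodesically convex optimization on hyperbolic space into a Euclidean cutting-plane problem. Beltrami's theorem confines such charts to constant curvature, but it says nothing about maps $\psi:U\to\mathbb R^N$ with $N$ larger than the dimension. We decide when such a map exists. Let $\mathcal M$ be a symmetric space, or a real-analytic Hadamard manifold with a compact quotient. We prove that some ball of $\mathcal M$ has a continuous finite-dimensional lift that makes its subgradient cuts affine, or that relaxes its geodesically convex problems exactly to quasiconvex ones, if and only if

$$\mathcal M\ \text{is flat or a symmetric space of rank one.}$$

It suffices to assume that disjoint geodesic segments have images with disjoint convex hulls. On any Riemannian manifold, this condition forces the geodesic flow to be maximally superintegrable on an open set, with integrals rational in the velocity. For positive definite matrices of order at least $\log^2(1/\varepsilon)$, we also show that linearizing the cuts to tolerance $\varepsilon$ requires $N\ge\varepsilon^{-1/2+o(1)}$.

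**Key words.** geodesically convex optimization, cutting planes, hidden convexity, Beltrami's theorem, rational first integrals, rigidity

**MSC codes.** 90C25, 53C24, 53C35, 37J35

## 1 Motivation from the Klein chart and the lifting problem

A subgradient $g$ of a geodesically convex function at $x$ confines the minimizers to the set $\{y:\langle g,\log_xy\rangle\le0\}$. In hyperbolic space, the Klein chart $\Phi$ makes all these sets affine at once:

$$\langle g,\log_xy\rangle\le0\iff a^{\mathsf T}(\Phi(y)-\Phi(x))\le0 .$$

Zhang, Yang, Zhu and Zhang [ZYZZ] use this to run one Euclidean ellipsoid method on a whole ball, which settles the hyperbolic case of the open problem in [CMB]. They show that any chart with this property straightens geodesics, so it exists only in constant curvature. For other manifolds they propose families of curved cuts.

A finite-dimensional linear family of curved cuts is a family of affine cuts after a map into some $\mathbb R^N$. Adding variables is also the usual way to expose hidden convexity. We therefore ask on which manifolds extra variables can reduce geodesic convexity to Euclidean convexity.

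Throughout, $\dim\mathcal M=d\ge2$. A *convex ball* is a strongly convex open ball $U$ on which, for every $y\in U$, the function $\operatorname{dist}(\cdot,y)$ is geodesically convex and its square is smooth and strictly convex. All small balls qualify, as do all balls in a Hadamard manifold.

**Definition 1.1 (lifts).** Let $\psi:U\to\mathbb R^N$ be continuous.

- It is an *affine-cut lift* if for every $x\in U$ and $g\in T_x\mathcal M$ there is an affine function $a$ with
$$\operatorname{sign}a(\psi(y))=\operatorname{sign}\langle g,\log_xy\rangle\qquad(y\in U).$$
- It is a *convex lift* if there is a map $\beta:\operatorname{conv}\psi(U)\to U$ such that every geodesically convex $f:U\to\mathbb R$ has a quasiconvex $F$ on $\operatorname{conv}\psi(U)$ with
$$F\circ\psi\le f,\qquad f\circ\beta\le F.$$
- It is a *separating lift* if disjoint geodesic segments have images with disjoint convex hulls.

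A convex lift is an exact relaxation with rounding: $\inf F=\inf f$, and $\beta$ carries approximate minimizers to approximate minimizers. The Klein chart has all three properties, with $N=d$.

**Theorem 1.2 (classification of lifts).** *Let $\mathcal M$ be a symmetric space, or a real-analytic Hadamard manifold with a discrete cocompact group of isometries. The following are equivalent.*

1. *Some convex ball has an affine-cut lift.*
2. *Some convex ball has a convex lift.*
3. *Some convex ball has a separating lift.*
4. *$\mathcal M$ is flat or a symmetric space of rank one.*

*In that case one map with $N\le(d+1)^2$ has all three properties. If $\mathcal M$ is Hadamard, it has them on every ball.*

Thus extra dimensions add exactly the complex, quaternionic and octonionic geometries to Beltrami's list. No ball in the following spaces has a lift, however small the ball and however large $N$:

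- the positive definite matrices $\mathrm{PD}(n)$, $n\ge2$, with the affine-invariant metric;
- nonflat products of symmetric spaces, and Grassmannians of rank at least two;
- closed analytic nonpositively curved manifolds that are not locally symmetric.

The main tool applies to every metric. A *rational integral* is a function $P/Q$ on the tangent bundle that is constant along geodesics, where $P$ and $Q$ are homogeneous polynomials of equal degree in the velocity. The space of geodesics has dimension $2d-2$, so at most $2d-2$ rational integrals are functionally independent.

**Theorem 1.3 (lifts force superintegrability).** *If a convex ball in a smooth Riemannian manifold has a separating lift, then a smaller ball carries $2d-2$ functionally independent rational integrals. Their coefficients are smooth, and they are analytic if the metric is.*

The last result shows that approximating the cuts does not rescue a fixed map on $\mathrm{PD}(n)$.

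**Theorem 1.4 (approximate cuts).** *Let $n\ge\log^2(1/\varepsilon)$, and let $\psi$ be any map from the unit ball about $I$ in $\mathrm{PD}(n)$ to $\mathbb R^N$. Suppose that for every $x$ and $g$, some affine function of $\psi(y)$ has the sign of $\langle g,\log_xy\rangle$ whenever $|\langle g,\log_xy\rangle|\ge\varepsilon\|g\|$. Then $N\ge\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$.*

**Remark 1.5 (scope).** These results concern maps chosen before the objective is seen. They do not exclude methods that change coordinates as they run. Theorem 1.2 fails for general Hadamard manifolds without the compact quotient (Remark 3.3).

## 2 Related work

Martínez-Rubio [MR] brought geodesic maps into constant-curvature optimization, and [CMB] and [ZYZZ] use them for cutting planes. Hu and Simchi-Levi [HS] recently gave a polynomial ellipsoid method on all locally symmetric manifolds. Their method changes tangent space as it runs. Theorems 1.2 and 1.4 show that in higher rank no fixed linearization of the cuts can replace this.

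The closest rigidity statements are Beltrami's theorem (see [Ma1]) and its affine-cut version in [ZYZZ]. Both concern smooth charts with $N=d$. Compact rank-one spaces are also characterized by isometric immersions with planar geodesics [Sa]. A separating lift need not be differentiable and need not respect distances. The matrix models used in Section 3 are classical [Be, Mos].

Rational integrals are studied by Kozlov [Ko] and Kruglikov [Kr]. We use their factorization into relative Killing tensors, and the idea in [Kr] of recovering an integral from its values along geodesics. Matveev [Ma2] proves an algebraic dependence theorem for polynomial integrals on surfaces. Taimanov's obstruction [Ta] concerns integrals defined on a closed manifold. Ours are defined only on its universal cover, where hyperbolic metrics have many.

Section 6 borrows several methods. Obtaining Killing fields from the Zariski closure of the deck group follows Gromov [Gr] and Benoist, Foulon and Labourie [BFL]. The dimension count is Siegel's argument for fields of meromorphic functions. Lemma 6.3 adapts the Pestov energy method, and Lemma 6.5 adapts valuation arguments of Zariski and Sumihiro.

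## 3 Separation, and lifts in rank one

**Lemma 3.1.** *Affine-cut lifts and convex lifts are separating.*

*Proof.* Let $C,C'$ be disjoint segments, and let $c:[0,1]\to U$ be a shortest geodesic from $C$ to $C'$. For $y\in C$, the function $\operatorname{dist}(c(t),y)^2$ is strictly convex and has nonnegative derivative at $0$. Hence

$$\langle\dot c(\tfrac12),\log_{c(1/2)}y\rangle<0 .$$

The opposite inequality holds on $C'$. An affine-cut lift therefore separates the two hulls.

For a convex lift and $C=[p,q]$, take $f=\operatorname{dist}(\cdot,p)+\operatorname{dist}(\cdot,q)-\operatorname{dist}(p,q)$. On $\operatorname{conv}\psi(C)$ we have $f\circ\beta\le F\le0$, so $\beta$ maps this hull into $C$. Likewise it maps $\operatorname{conv}\psi(C')$ into $C'$, and the hulls are disjoint. ∎

**Proposition 3.2 (lifts in rank one).** *A nonflat rank-one symmetric space has a map with $N\le(d+1)^2$ that is both an affine-cut lift and a convex lift. This holds on every ball in the noncompact case, and on small balls in the compact case.*

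*Proof.* Send a point to its rank-one projector, viewed as a matrix over $\mathbb R$, $\mathbb C$ or the quaternions, or as an element of the $27$-dimensional exceptional Jordan algebra. After scaling the metric, the trace form gives a bilinear form $B$ with

$$B(\psi(x),\psi(y))=\varphi(\operatorname{dist}(x,y)).$$

Here $\varphi=\cosh^2$ in the noncompact case and $\varphi=-\cos^2$ in the compact case [Mos, Be]. On the balls considered, $\varphi$ is increasing and $\varphi(\operatorname{dist}(\cdot,y))$ is strictly convex. Differentiating in $x$ gives

$$-B(d\psi_xg,\psi(y))=w(x,y)\langle g,\log_xy\rangle,\qquad w>0 .$$

So $\psi$ is an affine-cut lift.

Let $z=\sum p_i\psi(y_i)$ be a convex combination with all $p_i>0$. The function $h_z=B(\psi(\cdot),z)$ is strictly convex, and

$$\nabla h_z(x)=-\sum w_i\log_xy_i,\qquad w_i>0 .$$

Let $x$ minimize $h_z$ on a closed concentric ball in $U$ containing the $y_i$. Then $\langle\nabla h_z(x),\log_xy_i\rangle\ge0$ for every $i$, and the weighted sum of these inequalities gives $\nabla h_z(x)=0$. Define $\beta(z)$ to be this unique critical point.

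Since $\sum w_i\log_{\beta(z)}y_i=0$, the subgradient inequality gives $f(\beta(z))\le\max_if(y_i)$. Now let $F(z)$ be the infimum of $\max_if(y_i)$ over all representations of $z$. This function is quasiconvex and satisfies both required inequalities. ∎

The cut obtained at $x=\beta(z)$ passes through $z$, so it is central, as in the Klein chart.

**Remark 3.3 (an example without a compact quotient).** Let $\mathcal N$ be the plane of curvature $-1/4$, and give $\mathbb R\times\mathcal N$ the metric $dt^2+\cosh^2t\,ds_{\mathcal N}^2$. This analytic Hadamard manifold has nonconstant scalar curvature, and

$$\cosh\operatorname{dist}=\cosh t\cosh t'\,\bigl(2\cosh^2(\tfrac12\operatorname{dist}_{\mathcal N})-1\bigr)-\sinh t\sinh t'.$$

The right side has finite rank as a kernel, so the preceding proof applies with $\varphi=\cosh$.

## 4 From a lift to rational first integrals

Put $V=\mathbb R^{N+1}$ and $\Psi=(1,\psi)$. Let $X$ be the geodesic vector field. We show that the span of $\Psi$ along a geodesic is a rational function of the velocity, and that it locally determines the geodesic. In this section all open sets are nonempty.

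**Lemma 4.1 (stable spans).** *Let $S(a,b)$ be a continuous family of subspaces of $V$, of constant dimension, on a product of two manifolds. There is an open box $A\times B$ on which $S(a)=\sum_{b\in B}S(a,b)$ is continuous and of constant dimension, with the following property. For every open $B'\subseteq B$, the equality $S(a)=\sum_{b\in B'}S(a,b)$ holds on an open dense subset of $A$.*

*Proof.* Choose a box minimizing $\max_{a\in A}\dim\sum_{b\in B}S(a,b)$. This dimension is lower semicontinuous in $a$, so we may shrink $A$ to the open set where the maximum is attained. Locally, finitely many continuous vectors then form a basis of $S(a)$. By minimality, the same maximum is attained in every smaller box. ∎

*Proof of Theorem 1.3.* Shrink $U$ so that it lies in a simple manifold, and work in its unit tangent bundle.

In flow-box coordinates $(\gamma,t)$, apply Lemma 4.1 to $\mathbb R\Psi(\gamma(t))$. This gives a continuous family $W(\gamma)$ of some dimension $m$. Inside that box, use coordinates $(x,v)$ and apply the lemma to $W(\gamma_{x,v})^\perp$. Write the resulting family as $L(x)^\perp$. On an open set $\mathcal B$ we obtain

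$$\Psi(x)\in L(x)\subseteq W(\gamma_{x,v}).$$

Every open subset of $\mathcal B$ contains a piece of a geodesic along which $\Psi$ spans $W$. It also contains a piece of a fibre along which the spaces $W$ intersect in $L$.

*Step 1: regularity.* Identify subspaces with their orthogonal projectors $\Pi$. We use two standard facts.

- The geodesic X-ray transform on a simple manifold maps compactly supported $H^s$ functions to $H^{s+1/2}$, for $s\ge0$ [AS, Proposition 2.3].
- Composition with a smooth function preserves $H^s_{\rm loc}\cap L^\infty_{\rm loc}$.

Suppose that $L$ is of class $H^s_{\rm loc}$ over an open subset of $\mathcal B$. This is true for $s=0$. In that subset choose a geodesic piece $\gamma_0$ along which $\Psi$ spans $W(\gamma_0)$. Let $\chi\ge0$ be a cutoff supported near this piece and positive at $m$ spanning points. For $\gamma$ near $\gamma_0$, the positive semidefinite matrix

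$$\int(\chi\Pi_L)(\gamma(t))\,dt$$

is continuous, belongs to $H^{s+1/2}_{\rm loc}$, and has range $W(\gamma)$. Its nonzero eigenvalues stay away from zero, so $\Pi_W$ is a smooth function of it. Hence $W\in H^{s+1/2}_{\rm loc}$ near $\gamma_0$.

Within this smaller set, choose a piece of a fibre along which the spaces $W$ intersect in $L$. For a suitable cutoff $\chi_1$, the matrix $\int\chi_1(v)\Pi_{W(\gamma_{x,v})^\perp}\,dv$ has range $L(x)^\perp$ for nearby $x$. Pullback by a submersion and integration over fibres preserve Sobolev regularity. So $L\in H^{s+1/2}_{\rm loc}$ over an open set.

After finitely many repetitions, $L$ and $W$ are of class $C^{N+5}$ on an open subset of $\mathcal B$.

*Step 2: rationality.* Let $(\sigma_a)$ be a local frame of $L$, and put

$$O_j=\operatorname{span}\{X^i\sigma_a:i\le j\}\subseteq W .$$

The vector $X^i\sigma_a=\nabla^i\sigma_a(v,\dots,v)$ is a homogeneous polynomial of degree $i$ in $v$. Shrink the open set so that $O_0,\dots,O_{N+1}$ have constant dimensions. Then $O_j=O_{j+1}$ for some $j\le N$. A frame of $O_j$ therefore satisfies a linear differential equation along each geodesic, and $O_j$ is constant along geodesic pieces.

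Since $O_j$ contains $\Psi$, it equals $W$ along some piece, and hence everywhere by dimension. Locally, $m$ of the vectors $X^i\sigma_a$ form a basis of $W$. Its Plücker coordinates are homogeneous polynomials of a common degree in $v$, with $C^5$ coefficients. Their ratios $P/Q$ are constant along geodesics on an open set. The identity $Q\,XP=P\,XQ$ is polynomial in $v$, so it holds in every direction.

*Step 3: independence.* We claim that $\gamma\mapsto W(\gamma)$ is an immersion somewhere. Otherwise, pass to an open set where its rank is constant and less than $2d-2$. By Lemma 4.1 and Baire's theorem, we can choose $\gamma_0$ such that $\Psi$ spans $W(\gamma_0)$ on every subinterval of the flow box. There is a curve $\gamma_\tau$ of geodesics with $W(\gamma_\tau)=W(\gamma_0)$ whose normal variation field is a nonzero Jacobi field.

Choose a compact interval $I$ on which this field does not vanish. The segments $\gamma_\tau(I)$ and $\gamma_0(I)$ are disjoint for small $\tau\ne0$. Choose $t_1,\dots,t_m\in I$ so that the $\Psi(\gamma_0(t_i))$ form a basis of $W(\gamma_0)$. Their average has positive coordinates in the nearby basis $\Psi(\gamma_\tau(t_i))$ of the same space. These coordinates sum to one, because the first component of $\Psi$ is $1$.

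The two convex hulls thus meet, which contradicts separation. So $2d-2$ of the Plücker ratios are independent on an open set.

*Step 4: smoothness and analyticity.* The degree of a ratio $P/Q$ in lowest terms is lower semicontinuous in $x$. Where it is maximal, the reduced pair $(p,q)$ spans the kernel of the linear system $pQ=qP$. So it can be chosen of class $C^5$, with one coefficient of $q$ equal to $1$.

The equation $q\,Xp=p\,Xq$ is a quasilinear system $\sum A_i(u)\partial_iu=b(x,u)$ for the remaining coefficients $u$. Its symbol at a covector $\xi\ne0$ is

$$(\dot p,\dot q)\mapsto\xi(v)\,(q\dot p-p\dot q).$$

This is injective, by coprimality and the normalization. Applying $\sum A_j(u)^{\mathsf T}\partial_j$ gives a determined elliptic system of second order. Its $C^5$ solutions are smooth, and they are analytic when the metric is [Mor]. ∎

## 5 The obstruction in higher rank

We use Ax's theorem [Ax]: if analytic germs $y_1,\dots,y_k$ are linearly independent over $\mathbb Q$ modulo constants, then

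$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+1 .$$

**Proposition 5.1.** *Let $\Sigma$ be a surface of constant curvature $c\ne0$. No ball in $\Sigma\times\mathbb R$ has a separating lift.*

*Proof.* Use Klein or gnomonic coordinates $x$ on a small disc of $\Sigma$, and the coordinate $h$ on an interval of $\mathbb R$. Let $J=P/Q$ be a rational integral with analytic coefficients on their product. We show that $\partial_hJ=0$.

Choose points $p_j=(x_j,h_j)$, $j\ge1$, with distinct $x_j$ and $Q(p_j;\cdot)\ne0$. Work with germs at a point $p=(x,h)$ such that $x$ lies on no geodesic through two of the $x_j$. Such points are dense.

Let $\rho_j=\operatorname{dist}(x,x_j)$. Let $u_j(x)$ and $u_j'(x)$ be the initial and final unit velocities of the geodesic from $x$ to $x_j$. Both are algebraic functions of $x$, as is $e^{\sqrt{-c}\,\rho_j}$. Conservation of $J$ from $p$ to $p_j$ says that $a=(h_j-h)/\rho_j$ solves

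$$P(p;u_j,a)\,Q(p_j;u_j',a)=Q(p;u_j,a)\,P(p_j;u_j',a).\tag{5.1}$$

Let $F$ be the field generated over $\mathbb C$ by $x$, $h$ and the coefficients of $P$ and $Q$. It has finite transcendence degree. The $\rho_j$ are linearly independent modulo constants: a relation would extend analytically to the punctured disc, and only $\rho_j$ is singular at $x_j$. By Ax's theorem, only finitely many $\rho_j$ are algebraic over $F$.

For every other $j$, equation (5.1) has coefficients algebraic over $F$ and a transcendental root. It is therefore an identity in $a$. Moreover $Q(p_j;u_j'(x),a)\not\equiv0$, since $(u_j'(x),a)$ covers an open set of directions. Thus

$$P(p;u_j,a)=c_j(x,a)\,Q(p;u_j,a)$$

with $c_j$ independent of $h$. At $p$, the form $Q\,\partial_hP-P\,\partial_hQ$ consequently vanishes on infinitely many distinct planes of velocities, so it is zero. By density, $\partial_hJ=0$.

Every such integral is now annihilated by $X$, by velocity scaling, and by $\partial_h$. These fields are generically independent on the six-dimensional tangent bundle, so at most three integrals are independent. A separating lift would give four, by Theorem 1.3. ∎

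## 6 The obstruction under a compact quotient

We use two results on nonpositive curvature. Call a geodesic *regular* if it has no nonzero parallel normal Jacobi field. Regularity is an open condition.

**(F1)** If a Hadamard manifold has a discrete cocompact group of isometries and is not symmetric, then one of its de Rham factors has dimension at least two, has a regular geodesic, and has a full isometry group that is discrete and cocompact. This combines Eberlein's theorem [Eb] with rank rigidity [Ba2, Chapter IV].

**(F2)** On such a factor, the geodesic flow has a dense orbit modulo any finite-index subgroup of the isometry group [Ba1].

**Proposition 6.1.** *Let $\mathcal M$ be a real-analytic factor as in (F1). No ball in $\mathcal M$ carries $2d-2$ independent rational integrals with analytic coefficients.*

Suppose otherwise, and call the integrals $J_1,\dots,J_n$, where $n=2d-2$. Let $\Gamma$ be the isometry group. We will construct a nonzero Killing field, which contradicts the discreteness of $\Gamma$.

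### 6.1 The field of integrals

Fix a global analytic orthonormal frame $(e_i)$, with velocity coordinates $v_i$, and put $H=\sum v_i^2$. Let $K$ be the fraction field of the complex-valued analytic functions on $\mathcal M$. With $\mathcal E=\sum v_i\partial_{v_i}$, set

$$\mathcal I=\{f\in K(v):Xf=\mathcal Ef=0\}.$$

Every local rational integral $J=P/Q$ on a ball $U$ extends to an element of $\mathcal I$. To see this, consider the equations

$$p(\log_xy)\,Q(y,\log_yx)=q(\log_xy)\,P(y,\log_yx),\qquad y\in U,$$

for two unknown forms $p,q$ of degree $\deg P$ on $T_x\mathcal M$. They are linear, with coefficients analytic in $x\in\mathcal M$. They have a nonzero solution for generic $x\in U$. Their maximal minors therefore vanish on $U$, and hence on $\mathcal M$, so they have a nonzero solution over $K$. The quotient $p/q$ equals $J$ over $U$, and lies in $\mathcal I$ by analytic continuation.

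Write $f\in\mathcal I$ in lowest terms as $P/Q$ in $K[v]$, and put $\deg f=\deg P$. Coprimality gives $XP=\lambda P$ and $XQ=\lambda Q$, with $\lambda$ linear in $v$. So if $\Phi$ is a polynomial of degree at most $l_i$ in its $i$th variable, and $f_i=P_i/Q_i\in\mathcal I$, then

$$R=\Phi(f_1,\dots,f_r)\prod Q_i^{l_i}\tag{6.1}$$

is a form of degree $k=\sum l_i\deg f_i$ satisfying $XR=\lambda R$ for some linear $\lambda$.

Let $\mathcal C=\{v\in\mathbb C^d\setminus0:H(v)=0\}$.

**Lemma 6.2 (algebraic dependence).**

(a) *There is $m$ such that every $f\in\mathcal I$ satisfies a nonzero equation $\Phi(J_1,\dots,J_n,f)=0$, of degree at most $m$ in $f$ and at most $m\deg f$ in each $J_i$.*

(b) *Let $d\ge3$. If elements of $\mathcal I$ restrict to algebraically independent functions on $\mathcal M\times\mathcal C$, then these restrictions are functionally independent.*

*Proof.* Let $R\ne0$ be as in (6.1), and let $x_0$ be a point where its coefficients and those of $\lambda$ are analytic. In normal coordinates at $x_0$, the lowest Taylor term $R_j$ in $x$ satisfies $v\cdot\partial_xR_j=0$. It is thus a Killing tensor of rank $k$ on flat space, and such tensors have degree at most $k$ in $x$. Hence $R$ vanishes to order at most $2k$ at any point $(x_0,v_0)$.

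If $d\ge3$ and $H\nmid R$, apply the same argument modulo $H$. The lowest term is now a conformal Killing tensor of flat space, which has degree at most $2k$ in $x$ [Ea]. A form of degree $k$ that is nonzero on $\mathcal C$ vanishes there to order at most $2k$, as the quadratic parametrization of the quadric shows. Hence $R|_{\mathcal M\times\mathcal C}$ vanishes to order at most $4k$ at $(x_0,v_0)$.

For (a), put $k_0=\sum\deg J_i$, $m=(2k_0+2)^n$ and $l=m\deg f$. The polynomial $\Phi$ has $(m+1)(l+1)^n$ coefficients, and $k=l(k_0+1)$. Near a generic point, $f$ is an analytic function of $J_1,\dots,J_n$. Making $\Phi(J,f)$ vanish there to order greater than $2k$ therefore imposes at most

$$(2k+1)^n\le m(l+1)^n$$

linear conditions. A nonzero solution $\Phi$ exists, and the order bound forces $\Phi(J,f)=0$.

For (b), suppose that $r$ restrictions have functional rank $\rho<r$. Polynomials of degree at most $l$ in each have $(l+1)^r$ coefficients. Vanishing to order greater than $4k=O(l)$ at a generic point imposes $O(l^\rho)$ conditions. For large $l$ this gives an algebraic relation. ∎

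By (a), $\mathcal I$ is a finite extension of $\mathbb C(J_1,\dots,J_n)$. Choose a primitive element $J_{n+1}$, and let $Y_0\subset\mathbb P^{n+1}$ be the corresponding projective model. Then $\Gamma$ acts birationally on $Y_0$.

Isometries preserve $\deg f$. Applying (a) to each $J_i\circ\alpha$ shows that the graph of $\alpha\in\Gamma$ is a component of a variety defined by equations of degree bounded independently of $\alpha$. By Bézout's theorem, these graphs have bounded degree.

Weil's regularization theorem states that a group of birational transformations of bounded degree is birationally conjugate to a subgroup of an algebraic group acting regularly [We; see also Za and Ca, Section 2]. Replace $\Gamma$ by a subgroup of finite index. Its image is then Zariski dense in a connected algebraic group $G$ acting faithfully on a model of $\mathcal I$. The Lie algebra $\mathfrak g$ is a finite-dimensional, $\Gamma$-invariant space of derivations of $\mathcal I$.

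### 6.2 Invariant hypersurfaces

Only the next lemma uses the dynamics of the geodesic flow.

**Lemma 6.3.** *Let $Q\in K[v]$ be homogeneous and squarefree. Suppose that $Q\mid XQ$ and that $\Gamma$ preserves $Q$ up to factors in $K^*$. Then $Q\mid H$.*

*Proof.* Replacing $Q$ by the least common multiple of $Q$ and $\bar Q$, we may assume that it is real. Let $k$ be its degree.

Rings of analytic germs are factorial, so locally $Q$ has multiples $Q_\iota$ with coprime analytic coefficients. These are unique up to nowhere vanishing factors. By Gauss's lemma, $XQ_\iota/Q_\iota$ has analytic coefficients. The $Q_\iota$ span a real line bundle over the contractible space $\mathcal M$, on which $\Gamma$ acts properly. After passing to a subgroup of index at most two, this bundle has an invariant nowhere vanishing smooth section.

We obtain a smooth $\Gamma$-invariant function $u$ on the unit tangent bundle. Locally $u=c_\iota(x)Q_\iota$ with $c_\iota\ne0$, and

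$$Xu=\lambda(v)\,u$$

for a smooth invariant one-form $\lambda$. The sign of $u$ is constant along geodesics. By (F2), we may assume $u\ge0$.

For almost every $x$, the form $Q(x,\cdot)$ is squarefree and does not change sign. Its real zeros are singular points, so they have codimension at least two. Hence almost every orbit of each rotation field $\Omega_{ij}=v_i\partial_{v_j}-v_j\partial_{v_i}$ avoids them.

On the flow-invariant set $\{u>0\}$, let $Z=\nabla^{\rm v}\log u$ be the vertical gradient, and write $\mathcal RZ=R(Z,v)v$ for the curvature operator. The commutation formulas $[X,\nabla^{\rm v}]=-\nabla^{\rm h}$ and $[X,\nabla^{\rm h}]=\mathcal R\nabla^{\rm v}$ [PSU] give

$$X^2Z+\mathcal RZ=X\nabla^{\rm v}\lambda-\nabla^{\rm h}\lambda .$$

The right side pairs with $w\perp v$ to give $d\lambda(v,w)$. Therefore

$$X\langle Z,XZ\rangle=e+b,\tag{6.2}$$

where

$$e=|XZ|^2-\langle\mathcal RZ,Z\rangle\ge0,\qquad b=d\lambda(v,Z)=\sum_{i<j}d\lambda(e_i,e_j)\,\Omega_{ij}\log u .$$

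We check that $b$ is integrable and has mean zero. On a rotation circle that avoids the zeros, $u$ is a positive trigonometric polynomial of degree at most $k$. So $\Omega_{ij}\log u$ has integral zero on the circle, and its absolute value has integral at most $2k\log(\max u/\min u)$. The minimum of $|Q_\iota|$ over the circle through $(x,v)$ is a continuous subanalytic function that is positive almost everywhere. By the Łojasiewicz inequality, its logarithm is locally integrable. Fubini's theorem now proves the claim.

Average (6.2) along the flow on the compact quotient. For almost every orbit, the average of the left side tends to zero along a sequence of recurrence times. So the Birkhoff limit of $\min(e,1)+b$ is nonpositive almost everywhere. Integrating gives $\int\min(e,1)\le0$, and thus $e=0$.

It follows that $XZ=0$ and $\mathcal RZ=0$, so $Z$ is a parallel normal Jacobi field. It therefore vanishes on the nonempty open set of regular vectors with $u>0$. By analyticity, $Q$ is constant on each unit sphere, so $Q^2\in K H^k$. Since $Q$ is squarefree, $Q\mid H$. ∎

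In particular $\mathfrak g\ne0$. Otherwise $\Gamma$ would fix $J_1$, and Lemma 6.3 would apply to the squarefree part of the numerator of $J_1-c$, for each $c\in\mathbb C$. But these numerators are nonconstant and pairwise coprime, whereas $H$ has at most two prime factors.

### 6.3 Removing the poles

For $D\in\mathfrak g$, choose a vector field $\tilde D$ on $T\mathcal M$, with coefficients in $K(v)$, such that $\tilde DJ_i=DJ_i$ for $i\le n$. It agrees with $D$ on the algebraic extension $\mathcal I$, and it is unique modulo $X$ and $\mathcal E$. With $\pi:T\mathcal M\to\mathcal M$, the bivector

$$B_D=\pi_*\tilde D\wedge v$$

is therefore well defined. Uniqueness also shows that it is homogeneous of degree one in $v$, and that $D\mapsto B_D$ is linear and $\Gamma$-equivariant. We show that it is a polynomial in $v$.

**Lemma 6.4.** *Every prime of $K[v]$ at which some $B_D$ has a pole divides $H$.*

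*Proof.* Let $q$ be a prime with $q\nmid Xq$. If $f=q^sf_0\in\mathcal I$ with $f_0$ a unit at $q$, then $Xf=0$ forces $s=0$. So every $J_i$ and $DJ_i$ is regular at $q$.

The form $\Theta=dJ_1\wedge\dots\wedge dJ_n$ satisfies $\mathcal L_X\Theta=0$. The same argument shows that it is not divisible by $q$. By Cramer's rule, $\tilde D$ can be chosen regular at $q$.

Hence every polar prime satisfies $q\mid Xq$. Since $\mathfrak g$ is finite-dimensional and invariant, the polar primes form a finite $\Gamma$-invariant set of homogeneous primes. Apply Lemma 6.3 to their product. ∎

**Lemma 6.5.** *Let $q$ be a prime factor of $H$, and let $\nu$ be the order of vanishing at $q$. Then $\nu$ is nontrivial on $\mathcal I$. For $D\in\mathfrak g$, we have $\nu(Df)\ge\nu(f)$ for all $f\in\mathcal I$, and $B_D$ is regular at $q$.*

*Proof.* The $2d-1$ independent functions $H,J_1,\dots,J_n$ cannot all Poisson commute. So some $H\{J_i,J_j\}^2$ is a nonzero element of $\mathcal I$, and its valuation is odd. This proves nontriviality.

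Next fix $f\ne0$. Write $f(\alpha y)=A(\alpha,y)/A'(\alpha,y)$ for $\alpha\in G$, with $A,A'\in\mathbb C(G)\otimes\mathcal I$. The functions $A(\alpha,\cdot)$ span a finite-dimensional space, which contains their derivatives in $\alpha$. The elements of that space whose valuation exceeds the minimum form a proper subspace. So $A(\alpha,\cdot)$ has minimal valuation for $\alpha$ in a dense Zariski open set, and the same holds for $A'$.

Logarithmic differentiation in the direction $D$ gives $\nu\bigl((Df/f)\circ\alpha\bigr)\ge0$ for such $\alpha$. The stabilizer of $q$ in $\Gamma$ has index at most two, so it is Zariski dense. Choosing $\alpha$ in it gives $\nu(Df)\ge\nu(f)$.

Now choose $f_1\in\mathcal I$ of least positive valuation $s$. Choose units $f_2,\dots,f_r\in\mathcal I$ whose residues form a transcendence basis of the residue field of $\nu|_{\mathcal I}$. Then $f_1,\dots,f_r$ are algebraically independent, so $r\le n$. The residues are functionally independent on $\{q=0\}$. For $d\ge3$ this is Lemma 6.2(b), and for $d=2$ there is at most one residue. Since $q\,df_1/f_1\equiv s\,dq$ modulo $q$, the forms

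$$q\,df_1/f_1,\quad df_2,\quad\dots,\quad df_r\tag{6.3}$$

are regular at $q$ and independent modulo $q$.

We claim that $r=n$. If not, some vector field $T$ with coefficients in $K(v)$ annihilates $f_1,\dots,f_r$ but not all of $\mathcal I$. The numbers $\nu(Tf)-\nu(f)$ are bounded below, because $T$ has a pole of finite order. Choose $f\in\mathcal I$ attaining their minimum, and multiply it by a power of $f_1$ to make it a unit.

Let $\Phi$ be the minimal polynomial of its residue, lifted to $\mathbb C(f_2,\dots,f_r)$. Then $\nu(\Phi(f))>0$, while $T\Phi(f)=\Phi'(f)\,Tf$ with $\Phi'(f)$ a unit. So $\Phi(f)$ gives a smaller value than the minimum, a contradiction.

The equations $\tilde Df_i=Df_i$ thus determine $\tilde D$ modulo $X$ and $\mathcal E$. Written in terms of the forms (6.3), they have regular right sides and full rank modulo $q$. They therefore have a solution regular at $q$. ∎

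*Proof of Proposition 6.1.* Take $D\ne0$ in $\mathfrak g$. By Lemmas 6.4 and 6.5, $B_D$ is linear in $v$. Since $B_D\wedge v=0$, exactness of the Koszul complex gives $B_D=\xi\wedge v$ for a vector field $\xi$ on $\mathcal M$ with coefficients in $K$.

Let $\hat\xi$ be the tangent lift of $\xi$. After adding a multiple of $X$ to $\tilde D$, the field $T=\tilde D-\hat\xi$ is vertical. The bracket $[X,\tilde D]$ annihilates $\mathcal I$, so it lies in the span of $X$ and $\mathcal E$. The bracket $[X,\hat\xi]$ is vertical, and $\pi_*[X,T]=-T$ when vertical vectors are identified with tangent vectors. Hence $T$ is a multiple of $\mathcal E$, and $\hat\xi$ acts as $D$ on $\mathcal I$.

This has two consequences. First, $[X,\hat\xi]$ is a multiple of $\mathcal E$, so $(\mathcal L_\xi\nabla)(v,v)$ is parallel to $v$. Second, the inequality $\nu(\hat\xi f_1)\ge\nu(f_1)$ gives $q\mid\hat\xi q$ for each prime factor $q$ of $H$. So $\hat\xi H=2\phi H$ with $\phi\in K$, that is, $\xi$ is conformal. For a conformal field,

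$$(\mathcal L_\xi\nabla)(v,v)=2\,d\phi(v)\,v-H\,\nabla\phi .$$

Together these force $d\phi=0$.

The real or imaginary part of $\xi$ is thus a nonzero homothetic field on an open set. On a complete simply connected analytic manifold, such a field extends globally and is complete [KN, Chapter VI]. The curvature of $\mathcal M$ is bounded and not identically zero, so every homothety is an isometry. This contradicts the discreteness of the isometry group. ∎

## 7 Proof of the main theorem

*Proof of Theorem 1.2.* If $\mathcal M$ is flat, use affine coordinates. If it is a nonflat rank-one space, use Proposition 3.2. So (4) implies (1) and (2), and each of these implies (3) by Lemma 3.1.

Assume (3). A separating lift restricts to a separating lift on small balls of any totally geodesic submanifold meeting $U$.

Suppose first that $\mathcal M$ is an analytic Hadamard manifold with a compact quotient and is not symmetric. A copy of the factor given by (F1) passes through the center of $U$. It is analytic and totally geodesic. Theorem 1.3 then contradicts Proposition 6.1. So $\mathcal M$ is symmetric.

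Suppose now that $\mathcal M$ is nonflat and has rank at least two. In a maximal abelian subspace of the tangent space, choose a restricted root, its dual vector $h_1$, and a nonzero vector $h_0$ in its kernel. Let $e\neq0$ be a tangent vector in the corresponding root space. The span of $h_1,e,h_0$ is a Lie triple system. It is tangent to a totally geodesic submanifold locally isometric to $\Sigma\times\mathbb R$, where $\Sigma$ has constant nonzero curvature. This contradicts Proposition 5.1, and (4) follows. ∎

## 8 Approximate cuts on positive definite matrices

We use Forster's theorem [Fo]: a real matrix with the sign pattern of a Hadamard matrix of order $m$ has rank at least $\sqrt m$.

*Proof of Theorem 1.4.* The metric is $\langle A,B\rangle_S=\operatorname{tr}(S^{-1}AS^{-1}B)$. The integral formula for the matrix logarithm gives

$$\langle g,\log_ST\rangle_S=\int_0^\infty\operatorname{tr}\Bigl(g\bigl[(1+t)^{-1}S^{-1}-(T+tS)^{-1}\bigr]\Bigr)dt.\tag{8.1}$$

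Fix $k\ge1$ and a power of two $w\in[k,2k)$, and suppose that $n\ge kw+2$. In $\mathbb R^n$ choose mutually orthogonal unit vectors $e_0,e_{k+1}$ and $w$-dimensional subspaces $V_1,\dots,V_k$. Each $V_i$ has two orthonormal bases whose mutual inner products form a Hadamard matrix divided by $\sqrt w$.

Choose $a_i$ from the first basis and $b_i$ from the second. Put $a_0=b_0=e_0$ and $a_{k+1}=b_{k+1}=e_{k+1}$. With $0\le i\le k$, define

$$A=\sum_{i\text{ even}}(a_ia_{i+1}^{\mathsf T}+a_{i+1}a_i^{\mathsf T}),\qquad B=\sum_{i\text{ odd}}(b_ib_{i+1}^{\mathsf T}+b_{i+1}b_i^{\mathsf T}),$$

and

$$\delta=\frac1{2\sqrt{k+2}},\qquad S=I-\delta A,\qquad T=I-\delta B,\qquad g=\tfrac12(e_0e_{k+1}^{\mathsf T}+e_{k+1}e_0^{\mathsf T}).$$

Each of $A$ and $B$ has at most $k+2$ nonzero eigenvalues, all equal to $\pm1$. So $S$ and $T$ lie in the unit ball, and $\|g\|_S\le\sqrt2$. Also $e_0^{\mathsf T}S^{-1}e_{k+1}=0$. Substituting $s=1/(1+t)$ in (8.1) gives

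$$\langle g,\log_ST\rangle_S=-\sum_{j\ge0}\delta^j\int_0^1e_0^{\mathsf T}\bigl((1-s)A+sB\bigr)^je_{k+1}\,\frac{ds}s .$$

Expand each power as a sum over walks from $0$ to $k+1$ on a path. Turning back at a vertex contributes the factor $1$. Passing through the interior vertex $i$ contributes $\langle a_i,b_i\rangle$. Every walk passes through every interior vertex an odd number of times. All terms therefore have the same sign, and

$$\operatorname{sign}\langle g,\log_ST\rangle_S=-\prod_{i=1}^k\operatorname{sign}\langle a_i,b_i\rangle .$$

Keeping only the direct walk and the range $s\in[1/3,2/3]$ gives

$$\frac{|\langle g,\log_ST\rangle_S|}{\|g\|_S}\ge\mu_k:=2^{-1/2}\bigl(6\sqrt{k+2}\bigr)^{-k-1}w^{-k/2}=k^{-k(1+o(1))}.$$

As the $a_i$ and $b_i$ vary, the signs form a Hadamard matrix of order $w^k$. If $\mu_k\ge\varepsilon$, the assumed affine functions realize these signs by a matrix of rank at most $N+1$. Hence $N+1\ge w^{k/2}\ge k^{k/2}$.

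Take the largest $k$ with $\mu_k\ge\varepsilon$. Then $k\log k=(1+o(1))\log(1/\varepsilon)$. For small $\varepsilon$ this gives $kw+2\le\log^2(1/\varepsilon)\le n$, as required, and $N\ge\varepsilon^{-1/2+o(1)}$. ∎

## 9 Conclusion

Among symmetric spaces and analytic Hadamard manifolds with a compact quotient, the reduction provided by the Klein chart extends to the flat and rank-one spaces and to no others. Elsewhere, even the problems $\min_x\{\operatorname{dist}(x,p)+\operatorname{dist}(x,q)\}$ have no common continuous finite-dimensional convex lift. On $\mathrm{PD}(n)$, linearizing the cuts to tolerance $e^{-\sqrt n}$ already requires dimension $e^{\Omega(\sqrt n)}$.

Two questions remain open. One is whether analyticity can be dropped when the lift is defined on the whole manifold. The other is whether the bound of Theorem 1.4, proved here for affine cuts, also holds for approximate convex lifts.

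## References

[AS] Y. Assylbekov and P. Stefanov, Sharp stability estimate for the geodesic ray transform, arXiv:1806.00707.

[Ax] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971).

[Ba1] W. Ballmann, Axial isometries of manifolds of non-positive curvature, *Math. Ann.* 259 (1982).

[Ba2] W. Ballmann, *Lectures on Spaces of Nonpositive Curvature*, Birkhäuser, 1995.

[Be] A. Besse, *Manifolds All of Whose Geodesics Are Closed*, Springer, 1978.

[BFL] Y. Benoist, P. Foulon and F. Labourie, Flots d'Anosov à distributions stable et instable différentiables, *J. Amer. Math. Soc.* 5 (1992).

[Ca] S. Cantat, Morphisms between Cremona groups, and characterization of rational varieties, *Compos. Math.* 150 (2014).

[CMB] C. Criscitiello, D. Martínez-Rubio and N. Boumal, Open problem: polynomial linearly-convergent method for geodesically convex optimization?, COLT 2023.

[Ea] M. Eastwood, Higher symmetries of the Laplacian, *Ann. of Math.* 161 (2005).

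[Eb] P. Eberlein, Isometry groups of simply connected manifolds of nonpositive curvature II, *Acta Math.* 149 (1982).

[Fo] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65 (2002).

[Gr] M. Gromov, Rigid transformations groups, in *Géométrie différentielle*, Hermann, 1988.

[HS] H. Hu and D. Simchi-Levi, A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds, arXiv:2612.25727.

[KN] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry I*, Interscience, 1963.

[Ko] V. Kozlov, On rational integrals of geodesic flows, *Regul. Chaotic Dyn.* 19 (2014).

[Kr] B. Kruglikov, Rational first integrals and relative Killing tensors, arXiv:2412.04151.

[Ma1] V. Matveev, Geometric explanation of the Beltrami theorem, *Int. J. Geom. Methods Mod. Phys.* 3 (2006).

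[Ma2] V. Matveev, Real-analyticity of 2-dimensional superintegrable metrics and solution of two Bolsinov–Kozlov–Fomenko conjectures, arXiv:2501.18485.

[Mor] C. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I, *Amer. J. Math.* 80 (1958).

[Mos] G. Mostow, *Strong Rigidity of Locally Symmetric Spaces*, Princeton, 1973.

[MR] D. Martínez-Rubio, Global Riemannian acceleration in hyperbolic and spherical spaces, ALT 2022.

[PSU] G. Paternain, M. Salo and G. Uhlmann, Invariant distributions, Beurling transforms and tensor tomography in higher dimensions, *Math. Ann.* 363 (2015).

[Sa] K. Sakamoto, Planar geodesic immersions, *Tôhoku Math. J.* 29 (1977).

[Ta] I. Taimanov, Topological obstructions to the integrability of geodesic flows on nonsimply connected manifolds, *Izv. Akad. Nauk SSSR* 51 (1987).

[We] A. Weil, On algebraic groups of transformations, *Amer. J. Math.* 77 (1955).

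[Za] D. Zaitsev, Regularization of birational group operations in the sense of Weil, *J. Lie Theory* 5 (1995).

[ZYZZ] Y. Zhang, Y. Yang, Y. Zhu and W. Zhang, One-shot Klein cutting planes for Lipschitz geodesically convex optimization in hyperbolic space, arXiv:2605.17540.
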